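# Recognizing and Finding Maximally Permissive Decentralized Shields

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized shield keeps a team of reinforcement learning agents safe without communication. Melcer, Amato and Tripakis showed how to decentralize any centralized shield, and proposed making the result maximally permissive. We ask whether a maximally permissive shield must exist, and whether one can be recognized. It need not exist: in one finite two-agent environment, every decentralized shield is strictly improved by another. With two agents, checking that a shield is maximally permissive is 2EXPTIME-complete, and deciding whether one exists is $\Sigma^0_1$-complete. With three or more agents, these problems are $\Pi^0_1$-complete and $\Sigma^0_2$-complete. If a maximally permissive shield is promised to exist, an algorithm can find one for two agents, but no algorithm can do so for three.

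## 1 Introduction

A shield is a finite automaton which blocks the unsafe actions of a learning agent [2]. It should block as little as possible, since the agent cannot learn a behavior that it may never try.

Melcer, Amato and Tripakis [10] introduced decentralized shields, in which each agent has its own automaton. This automaton reads a label shared by all agents, together with that agent's own actions. Their algorithm decentralizes any centralized shield, and its output is maximally permissive when the input is *Cartesian* and *unambiguous*. They leave a maximally permissive method for arbitrary inputs as future work.

That goal presupposes that there is a shield to find. In this work, we ask whether a maximally permissive decentralized shield has to exist, and whether we could tell that we had found one. Table 1 gives the answers.

Table 1: Summary of results. The problems are defined in Section 4.

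| Problem | Two agents | Three or more agents |
|---|---|---|
| Is a given shield maximal? | 2EXPTIME-complete | $\Pi^0_1$-complete |
| Does a maximal shield exist? | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete |
| Find one, given that one exists | Computable, with no computable size bound | Not computable |

The usual lower bounds for distributed synthesis rely on an environment which gives each agent private inputs. Here, an agent's only private information is its own actions, and a shield can remove this information by prescribing a single action. A lower bound must therefore account for every way of trading one agent's freedom against another's. Our main technical contribution is a construction which does so. It forces every maximally permissive shield to encode the solution of a given combinatorial game.

## 2 Related Work

Shielding was extended to multiple agents in [8] and decentralized in [10]. Later methods handle private observations [11] or use assume-guarantee contracts [1, 6]. Heck et al. [9] show that no shield for probabilistic safety can admit every safe policy. Our question concerns sure safety and a weaker demand: only that the shield cannot be strictly improved.

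In supervisory control, Yin and Lafortune [18] decide whether a single partially observing supervisor is maximal. Overkamp and van Schuppen [12] characterize maximal decentralized supervisors as strong Nash equilibria, and give a procedure for ordinary Nash equilibria which is not guaranteed to halt. These works do not address the decidability of the problems in Table 1.

Decentralized synthesis with private observations is undecidable in many forms [13, 14, 16, 17]. In contrast, every instance in our undecidability proofs has a decentralized shield, which the algorithm of [10] finds. We borrow two ideas from [13, 14]: cross-checking two agents on consecutive machine configurations, and using nested subset constructions when one agent knows more than another.

Barceló, Figueira and Morvan [3, 4] prove that regular colorability of automatic graphs is undecidable. Our encoding of computations uses their pair of counters [3, Lemma 4.2] and Bennett's history tape [5]. A coloring must handle every vertex, whereas a shield may forbid the words which cause trouble. Section 5 overcomes this difference.

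## 3 Preliminaries

We use the model of [10]. An *environment* $\mathcal M$ is a finite multi-agent Markov decision process with joint actions $\mathbb A=\prod_i\mathbb A_i$, in which every state has a label from a set $L$. As in [10, Theorem 1], all joint actions are available in all states. Rewards play no role, and only the supports of the initial and transition distributions matter.

Let $\mathrm{Tr}(\mathcal M)\subseteq(L\times\mathbb A)^*$ be the set of label traces of $\mathcal M$. Let $\mathrm{Next}(\tau)$ be the set of labels which may follow the trace $\tau$. The *view* $\pi_i(\tau)$ of agent $i$ is obtained by erasing the other agents' actions.

A *specification* $\phi$ is a deterministic finite automaton (DFA) accepting a nonempty prefix-closed set of traces, which we call *safe*. It is a *centralized shield* if, for every safe $\tau\in\mathrm{Tr}(\mathcal M)$ and $l\in\mathrm{Next}(\tau)$, some $\tau(l,a)$ is safe.

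An *individual shield* for agent $i$ is a DFA over $L\times\mathbb A_i$. It *permits* a view if it accepts all nonempty prefixes of that view. We identify it with the regular, prefix-closed set $K_i$ of permitted views.

**Definition 1 (Decentralized Shield)** *For $D=(K_1,\dots,K_n)$, let*
$$\mathrm{Tr}(D)=\{\tau\in\mathrm{Tr}(\mathcal M):\pi_i(\tau)\in K_i\text{ for all }i\}.$$
*$D$ is a* decentralized shield*, or simply a* shield*, if all of $\mathrm{Tr}(D)$ is safe and $D$ is deadlock-free: for all $\tau\in\mathrm{Tr}(D)$ and $l\in\mathrm{Next}(\tau)$, some $\tau(l,a)$ is in $\mathrm{Tr}(D)$.*

**Definition 2 (Maximal Shield)** *A shield $D$ is* maximally permissive*, or* maximal*, if no shield $D'$ satisfies $\mathrm{Tr}(D)\subsetneq\mathrm{Tr}(D')$.*

A relation between words of equal length is *synchronous* if a DFA recognizes it while reading both words in parallel. Images and preimages of regular languages under such relations are regular. Whenever $i\in\{1,2\}$, we write $j=3-i$.

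## 4 Maximal Shielding

We study three problems.

**Problem 1 (Verification)** *Given $\mathcal M$, $\phi$ and $D$, decide whether $D$ is a maximal shield.*

**Problem 2 (Existence)** *Given $\mathcal M$ and $\phi$, decide whether a maximal shield exists.*

**Problem 3 (Synthesis)** *Given $\mathcal M$ and $\phi$ for which a maximal shield exists, output one.*

For a centralized shield, let $\mathcal C(q,l)$ be the set of joint actions allowed in state $q$ on label $l$. The shield is *Cartesian* if each such set is a product of individual action sets. It is *unambiguous*, in the sense tested by [10, Algorithm 4], if any two actions in $\mathcal C(q,l)$ lead either to the same state or to states with disjoint sets of observable labels.

The maximality guarantee of [10] assumes both properties. A short argument in Appendix A shows that the second is enough.

**Proposition 1** *If $\phi$ is an unambiguous centralized shield, the algorithm of [10] outputs a maximal shield.*

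The next section shows that the first property alone does not even guarantee existence.

## 5 Shields Which Must Solve Games

**Definition 3 (Word Game)** *A* word game *$G$ consists of two synchronous relations $E_1,E_2$ on $\Sigma^*$, whose pairs are called* moves*. A* kernel *is a pair $W_1,W_2\subseteq\Sigma^*$ such that, for each $i$ and $w$,*
$$w\in W_i\iff w\text{ has no }E_i\text{-successor in }W_j.\tag{K}$$

This is the classical description of the positions which are lost by the player to move. There are finitely many words of each length. Hence, if $E_1\cup E_2$ is acyclic, induction shows that there is exactly one kernel.

We turn $G$ into a two-agent environment. Each agent has the action set $\Gamma=\Sigma\cup\{0,1,\#\}$, where $\#\notin\Sigma$. A *codeword* is a word $\langle w,u,v\rangle=w\#u\#v$ with $w\in\Sigma^*$ and $u,v\in\{0,1\}^+$.

The *halving map* $h$ changes the first, third, fifth, … occurrence of $1$ in a word to $0$. On words without a $1$, we set $h(0^m)=1^m$. Thus $h$ is synchronous and has no fixed point in $\{0,1\}^+$. Define relations $R_i^0$ and $R_i^1$ by taking, for all $(w,w')\in E_i$ and all $u,v$,
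$$R_i^0:\quad\langle w,u,v\rangle\to\langle w',u,v\rangle,$$
$$R_i^1:\quad\langle w,u,v\rangle\to\langle w',h(u),v\rangle\quad\text{and}\quad\langle w,u,v\rangle\to\langle w',u,h(v)\rangle.$$
These two relations are synchronous and disjoint.

**Definition 4 (Voting Environment)** *The environment $\mathcal M_G$ has three phases.*

1. *It shows the label `write` for an arbitrary number of steps, possibly zero. The actions of agent $i$ spell a word $x_i\in\Gamma^*$.*
2. *It shows `vote` once. Action $1$ means yes, and every other action means no.*
3. *If both agents voted yes and $(x_i,x_j)\in R_i^b$, it may show $\mathtt{test}_i$. At most one test occurs. After the test, or in place of it, the environment shows `done` forever.*

*The specification $\phi_G$ has a single requirement: at such a test, agent $i$ must play $b$.*

Both $\mathcal M_G$ and $\phi_G$ are finite, since they only need to run DFAs for the four relations. The specification is a Cartesian centralized shield.

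**Theorem 1** *$(\mathcal M_G,\phi_G)$ has a maximal shield iff $G$ has a kernel consisting of regular languages.*

The proof is in Appendix B, and the idea is as follows. Suppose that agent $i$ may vote yes for $x$, and that agent $j$ may vote yes for two words which demand opposite answers from $x$. The shield must forbid one of the three votes, and it may choose which. However, a finite-state shield confuses some word $z$ with $h(z)$. The two fields $u,v$ exploit this so that a codeword $\langle w,z,z\rangle$ can only be blocked by its own agent's test. That one-sided rule is exactly (K).

**Corollary 1** *There is a two-agent environment with a Cartesian centralized shield for which no maximal shield exists.*

*Proof.* Take two-heap Nim on words over $\{\mathtt a,\mathtt b,\square\}$. A move, for either player, replaces a nonempty set of $\mathtt a$'s or a nonempty set of $\mathtt b$'s by $\square$. Every move from a word with equal numbers of $\mathtt a$'s and $\mathtt b$'s destroys the equality. Every other word has a move which restores it. So both components of the unique kernel consist of the words with equal counts, and this language is not regular. ∎

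## 6 Two Agents Versus Three

### 6.1 Two Agents

To improve a shield, it is enough to permit one new action at one view of one agent, and to make that agent deterministic afterwards. The other agent keeps its old permissions until it sees a label which was previously impossible. At that point, it knows that the new action was taken, and it can reconstruct the entire trace. This ordering of knowledge makes verification decidable. Appendix C proves the following.

**Theorem 2** *For two agents, Verification is 2EXPTIME-complete and Existence is $\Sigma^0_1$-complete. Synthesis is computable, but no total computable function of the instance bounds the size of a smallest maximal shield. The lower bounds on Existence and on size hold even when $\phi$ is a Cartesian centralized shield.*

### 6.2 Three Agents

With three agents, a new action can surprise two agents who each have private histories. We let a third agent start a quiz which the first two can pass with finite memory only if a given machine halts. A shield might try to evade the quiz by restricting the first two agents. We arrange the game so that doing this at infinitely many lengths would require it to solve Nim. Appendix D proves the following.

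**Theorem 3** *For each $n\ge3$, Verification for $n$ agents is $\Pi^0_1$-complete, Existence is $\Sigma^0_2$-complete, and no algorithm solves Synthesis. All three statements hold even when $\phi$ is a centralized shield.*

## 7 Broader Impact and Limitations

These results do not affect the safety guarantee of [10]. They limit what a shield synthesis tool can promise about permissiveness. They are worst-case results on constructed environments, and do not measure the loss of permissiveness in typical tasks.

As in [10], shields are finite automata which see labels rather than states. Our lower bounds use labels which hide part of the state. The 2EXPTIME lower bound, unlike the others, uses a specification which is not itself a centralized shield.

## 8 Conclusion & Future Work

No method can produce a maximally permissive decentralized shield for every centralized shield, because such a shield may not exist. Finding one whenever it does exist is possible for two agents and impossible for three. Unambiguous inputs avoid both difficulties, while Cartesian inputs do not guarantee existence. It remains open whether a maximal shield always exists when the label reveals the full state and only the other agents' actions are hidden.

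## A Proof of Proposition 1

For each state $q$ of $\phi$ and label $l$, Algorithm 1 of [10] grows a product of action sets inside $\mathcal C(q,l)$. It tries every individual action, and accepts it if the enlarged product stays in $\mathcal C(q,l)$ and passes an ambiguity test. Appendix B of [10] shows that the output $D$ permits exactly this product on label $l$, after any trace of $D$ which takes $\phi$ to $q$.

If $\phi$ is unambiguous, the ambiguity test always passes. An action is then rejected only if it creates an unsafe joint action, and this remains true as the sets grow. So the final product is maximal among products inside $\mathcal C(q,l)$.

Suppose that $\mathrm{Tr}(D)\subsetneq\mathrm{Tr}(D')$, and let $\tau(l,a)$ be a shortest trace in the difference. After $\tau$ and $l$, the shield $D'$ permits a product inside $\mathcal C(q,l)$ which strictly contains that of $D$. This is a contradiction. ∎

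## B Proof of Theorem 1

### B.1 From Shields to Sets of Words

Let $X=(X_1,X_2)$ be a pair of subsets of $\Gamma^*$. A *conflict for agent $i$* is a triple $(x,y^0,y^1)\in X_i\times X_j\times X_j$ with $(x,y^b)\in R_i^b$ for $b=0,1$. A conflict-free pair is *saturated* if adding any new word to either component creates a conflict.

For a shield $D$, let $X_i(D)$ be the regular set of words which agent $i$ is permitted to write and then vote yes for.

**Lemma 1** *$X(D)$ is conflict-free. Conversely, every regular conflict-free $X$ has a shield $D_X$ whose traces are exactly the safe traces of $\mathcal M_G$ in which each yes vote of each agent $i$ is for a word of $X_i$.*

*Proof.* A conflict gives two traces of $D$ which look the same to agent $i$, and both may be followed by $\mathtt{test}_i$. Deadlock-freedom and safety on the first trace show that agent $i$ is permitted to answer $0$. Deadlock-freedom on the second gives agent $j$ a permitted action. Together, these actions extend the second trace unsafely.

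For the converse, $D_X$ imposes two restrictions on agent $i$. It may vote yes only for $x\in X_i$. At $\mathtt{test}_i$, it must answer $b$ if $(x,y)\in R_i^b$ for some $y\in X_j$. Both conditions are regular.

A no vote is always permitted. Whenever a test is reached, exactly one $b$ meets the second condition, because $X$ is conflict-free, and this $b$ is the unique safe answer. So $D_X$ is a shield with the stated traces. ∎

**Lemma 2** *If $D$ is maximal, then $X(D)$ is saturated. If $X$ is regular and saturated, then $D_X$ is maximal.*

*Proof.* Suppose that adding a new word $x$ to $X_i(D)$ gives a conflict-free pair $X'$. Then $\mathrm{Tr}(D)\subseteq\mathrm{Tr}(D_{X'})$ by Lemma 1. The inclusion is strict, as shown by a trace in which agent $i$ votes yes for $x$ and agent $j$ votes no.

If $\mathrm{Tr}(D_X)\subseteq\mathrm{Tr}(D')$, traces of the same form show that $X_i\subseteq X_i(D')$ for both $i$. Saturation gives $X(D')=X$, and so $\mathrm{Tr}(D')\subseteq\mathrm{Tr}(D_X)$. ∎

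### B.2 Extracting a Kernel

**Lemma 3** *Let $X$ be regular and conflict-free. There is $z\in\{0,1\}^+$ such that the sets $W_i=\{w:\langle w,z,z\rangle\in X_i\}$ satisfy the following.*

*(a) If $w\in W_i$, then $w$ has no $E_i$-successor in $W_j$.*

*(b) If $w\notin W_i$ and $w$ has no $E_i$-successor in $W_j$, then adding $\langle w,z,z\rangle$ to $X_i$ creates no conflict.*

*Proof.* Fix DFAs for $X_1$ and $X_2$, and write $t\sim t'$ if the words $t,t'$ induce the same state transformation in each. This is a congruence of finite index, so there is $N\ge1$ with $t^N\sim t^{2N}$ for all $t$. Let $z=(0^{2N-1}1)^{2N}$. Then
$$h(z)=(0^{4N-1}1)^N\sim(0^{2N-1}1)^N\sim z.$$
Consequently:

$(*)$ Exchanging $z$ and $h(z)$ in a field of a codeword does not change its membership in $X_1$ or $X_2$.

For (a), suppose that $w'\in W_j$ is an $E_i$-successor of $w$. By $(*)$, the words $\langle w,z,z\rangle$, $\langle w',z,z\rangle$ and $\langle w',h(z),z\rangle$ form a conflict.

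For (b), suppose that adding $x^+=\langle w,z,z\rangle$ creates a conflict $(x,y^0,y^1)$. If it is a conflict for agent $i$, then $x=x^+$ and $y^0=\langle w',z,z\rangle\in X_j$ for an $E_i$-successor $w'$ of $w$. This contradicts the hypothesis.

It is therefore a conflict for agent $j$. Write $x=\langle w_0,u,v\rangle\in X_j$. Since $y^0\ne y^1$, one of them is $x^+$ and the other was already in $X_i$.

- Suppose that $y^0=x^+$. Then $u=v=z$, and $y^1$ is $\langle w',h(z),z\rangle$ or $\langle w',z,h(z)\rangle$, where $(w_0,w')\in E_j$. By $(*)$, $\langle w',z,z\rangle\in X_i$. So $(x,\langle w',z,z\rangle,y^1)$ was already a conflict.
- Suppose that $y^1=x^+$. Since $R_j^1$ changes only one of the two fields, $u=z$ or $v=z$. Also $y^0=\langle w',u,v\rangle\in X_i$, where $(w_0,w')\in E_j$. Apply $h$ to one field of $y^0$ which equals $z$. By $(*)$, the result $y$ is in $X_i$, and $(x,y)\in R_j^1$. So $(x,y^0,y)$ was already a conflict.

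Both cases contradict the assumption on $X$. ∎

We can now prove the theorem. If $D$ is maximal, then $X(D)$ is saturated, so the regular sets $W_1,W_2$ of Lemma 3 satisfy (K).

Conversely, let $(W_1,W_2)$ be a regular kernel. Define
$$X_i=\Gamma^*\setminus\{\langle w,u,v\rangle:w\notin W_i\}.\tag{1}$$
This regular pair is conflict-free, since no word of $W_i$ has an $E_i$-successor in $W_j$. If $\langle w,u,v\rangle\notin X_i$, then $w$ has an $E_i$-successor $w'\in W_j$. Adding $\langle w,u,v\rangle$ would create a conflict with $\langle w',u,v\rangle$ and $\langle w',h(u),v\rangle$. Thus $X$ is saturated, and $D_X$ is maximal. ∎

## C Proof of Theorem 2

### C.1 Verification Is in 2EXPTIME

Whether $D$ is a shield is a reachability question in the product of $\mathcal M$, $\phi$ and $D$. Assume that it is one.

Let $P_i=\pi_i(\mathrm{Tr}(D))$. This prefix-closed language has a nondeterministic automaton of polynomial size. A trace of $\mathcal M$ is in $\mathrm{Tr}(D)$ iff its views are in $P_1$ and $P_2$. Every shield which admits all of $\mathrm{Tr}(D)$ must permit all of $P_1$ and $P_2$.

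Take the product of $\phi$ with the subset automata for $\mathcal M$, $P_1$ and $P_2$. This gives a DFA over $L\times\mathbb A$ with an exponentially large state set $Q$. Write $\delta(\tau)$ for the state reached on $\tau$. The state $q=\delta(\tau)$ determines whether $\tau$ is safe, the set $\mathrm{Next}(q)=\mathrm{Next}(\tau)$, and the sets
$$\mathrm{Old}_j(q,l)=\{a_j:\pi_j(\tau)(l,a_j)\in P_j\}.$$

For a view $\xi$ of agent $i$, let
$$Y_\xi=\{\tau\in\mathrm{Tr}(\mathcal M):\pi_i(\tau)=\xi,\ \pi_j(\tau)\in P_j\}.$$
We call $\xi=\eta(l,a_i)$ a *deviation* if $\eta\in P_i$, $\xi\notin P_i$ and $Y_\xi\ne\emptyset$.

**Definition 5 (Deviation Game)** *The positions of the deviation game for agent $i$ are the sets $U\subseteq Q$. In each round, an adversary chooses a label $l$. The team then chooses an action $a_i$, and a set $Z_q\subseteq\mathbb A_j$ for each $q\in U$ with $l\in\mathrm{Next}(q)$. This set must be $\mathrm{Old}_j(q,l)$ if that is nonempty, and may be any singleton otherwise.*

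*The next position consists of the successors of these states $q$ under the label $l$ and the joint actions in $\{a_i\}\times Z_q$. The team wins if no position of the play contains an unsafe state.*

**Lemma 4** *$D$ is not maximal iff some agent $i$ has a deviation $\xi$ such that the team wins the deviation game for $i$ from $\delta(Y_\xi)$.*

*Proof.* Suppose that $\mathrm{Tr}(D)\subsetneq\mathrm{Tr}(D')$, and let $\tau(l,a)$ be a shortest trace in the difference. Then $\tau\in\mathrm{Tr}(D)$, and $\xi=\pi_i(\tau)(l,a_i)\notin P_i$ for some $i$. Since $D$ is deadlock-free, $\mathrm{Old}_j(\delta(\tau),l)$ is nonempty. So $\xi$ is a deviation. Moreover, $Y_\xi\subseteq\mathrm{Tr}(D')$.

The team maintains the following invariant: the position is $\delta(Y)$ for some $Y\subseteq\mathrm{Tr}(D')$ whose members all give agent $i$ the same view.

Given $l$, choose a representative $\tau_q\in Y$ for each $q\in\delta(Y)$ with $l\in\mathrm{Next}(q)$. If there is no such $q$, the next position is empty and the invariant holds. Otherwise, choose an $a_i$ which $D'$ permits after the common view and $l$. Where $Z_q$ is a free singleton, choose an action which $D'$ permits after $\pi_j(\tau_q)$ and $l$. These choices exist because $D'$ is deadlock-free.

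The forced sets $Z_q$ are also permitted by $D'$, since it permits all of $P_j$. The resulting extensions of the $\tau_q$ therefore witness the invariant for the next position. All traces of $D'$ are safe, so the team wins.

Conversely, suppose that the team wins from $\delta(Y_\xi)$. Since this is a finite safety game, it has a positional winning strategy. Let $\lambda_0$ be the label sequence of $\xi$. For each label sequence $\lambda$ extending $\lambda_0$, running the strategy on the additional labels gives a position $U(\lambda)$ and a view $\xi(\lambda)$ of agent $i$. In particular, $\xi(\lambda_0)=\xi$.

We define $D'$. Agent $i$ is permitted the views in $P_i$ and all views $\xi(\lambda)$. Suppose that agent $j$ has a view $\eta$ with label sequence $\lambda$, and now sees $l$. Its shield applies the first of these rules which fits.

1. If some actions keep its view in $P_j$, permit exactly those.
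2. If $\lambda$ extends $\lambda_0$, let $q$ be the state reached on the word whose two views are $\xi(\lambda)$ and $\eta$. If $q\in U(\lambda)$ and $l\in\mathrm{Next}(q)$, permit the strategy's set $Z_q$.
3. Otherwise, permit nothing.

Both individual shields are finite-state. They only need to track a position in the fixed word $\xi$, the set $U(\lambda)$, the state $q$, and the automaton for $P_i$ or $P_j$.

We claim that each $\tau\in\mathrm{Tr}(D')$, with label sequence $\lambda$, is of one of two kinds. Either $\tau\in\mathrm{Tr}(D)$, or $\pi_i(\tau)=\xi(\lambda)$ and $\delta(\tau)\in U(\lambda)$. The empty trace is of the first kind. For the inductive step, take $l\in\mathrm{Next}(\tau)$.

If $\tau\in\mathrm{Tr}(D)$, then rule 1 applies, and the joint actions of $D$ are still permitted. The view of agent $j$ stays in $P_j$. The view of agent $i$ stays in $P_i$ or becomes $\xi$. So each extension is in $\mathrm{Tr}(D)$ or in $Y_\xi$.

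If $\tau$ is of the second kind, the permitted joint actions are exactly the strategy's nonempty set $\{a_i\}\times Z_{\delta(\tau)}$. Each extension is again of the second kind.

This proves the claim, and also shows that $D'$ is deadlock-free. It is safe because the strategy wins. Its traces include $\mathrm{Tr}(D)$ and the nonempty set $Y_\xi$, which is disjoint from $\mathrm{Tr}(D)$. ∎

The deviation games have doubly exponentially many positions and moves, and safety games are solvable in polynomial time. The set $\delta(Y_{\eta(l,a_i)})$ is determined by $\delta(Y_\eta)$, $l$ and $a_i$. We can therefore list the starting positions of Lemma 4 by a graph search. Its nodes pair $\delta(Y_\eta)$ with the state of the DFA for $P_i$ on $\eta$. The total time is doubly exponential.

### C.2 Verification Is 2EXPTIME-Hard

Alternating exponential space equals 2EXPTIME [7]. It is thus 2EXPTIME-hard to decide whether a given alternating machine accepts the blank tape, where $m$ is given in unary and every computation halts within the cells $0,\dots,2^m-1$. We may assume that each non-halting state has a transition for each symbol.

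We build an environment in which the specification forbids the label `crash`. An action which has no meaning at the current step is treated as a fixed meaningful one.

For the first $m$ steps, under a constant label, agent 2 plays the bits of a cell address $c$. The environment secretly chooses $d\in\{1,\dots,m\}$ and stores only the bit $c_d$. Next, agent 1 may play `go`. If it does not, the environment shows `done` forever.

After `go`, the environment also stores the machine state, a bit $e$ which is initially $0$, and a tape symbol $\gamma$ which is initially blank. It repeats the following round.

1. Agent 1 announces an address $p$, least significant bit first, and a tape symbol $\sigma$. The labels repeat these announcements. There is a crash if $p_d\ne e$.
2. Agent 2 claims either that $c=p$, or that $c$ and $p$ differ in a bit $d'$ of its choice. The first claim causes a crash if $c_d\ne p_d$ or $\gamma\ne\sigma$. The second causes a crash if $d'=d$ and $c_d=p_d$.
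3. A transition on $\sigma$ is chosen and shown in the label. Agent 1 chooses it in existential states, and the environment chooses it in universal states. If agent 2 claimed $c=p$, then $\gamma$ becomes the written symbol. The bit $e$ becomes bit $d$ of $p\pm1$, according to the head movement.

A rejecting state causes a crash, and an accepting state leads to `done`. Updating $e$ requires only $p_d$ and whether the lower bits of $p$ were all $0$ or all $1$. So the environment has polynomial size.

Let $D$ forbid `go` at the step where it is offered, and permit everything else. We show that $D$ is maximal iff the machine does not accept.

If the machine accepts, we can additionally permit `go`. Afterwards, agent 1 follows a finite accepting computation tree, and agent 2 remembers $c$ and makes true claims. This is a strictly more permissive shield.

Conversely, a strictly more permissive shield permits `go` after some view of agent 1, and still permits every address $c$. Fix that view. For each later label sequence, fix one permitted action of agent 1, and one of agent 2 for each $c$. A crash is never possible, as it would force a deadlock or an unsafe trace. The other labels do not depend on $c$, $d$ or the claims of agent 2. Thus a label sequence which occurs for one pair $(c,d)$ occurs for all pairs.

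We induct on rounds, with the invariant that $e$ is bit $d$ of the true head position and $\gamma$ is the true content of cell $c$. Considering every $d$ shows that $p$ is the true head position and that the claim of agent 2 is true. Taking $c=p$ then shows that $\sigma$ is the scanned symbol. Step 3 preserves the invariant. So the choices of agent 1 avoid rejection against all universal choices, and the machine accepts. Since 2EXPTIME is closed under complement, hardness follows.

### C.3 Existence and Synthesis

Enumerate all pairs of DFAs and apply the algorithm of C.1 to each. This solves Synthesis and places Existence in $\Sigma^0_1$.

For the lower bounds, let $T$ be a deterministic one-tape machine. Its tape has a work track and a read-only track, which holds the input $k$ as $1^k00\cdots$.

A *snapshot with input $k$* is a word $c\,;\alpha\,;\beta$ with three fields.

- $c$ is a configuration of $T$ on a finite tape whose read-only track is in $1^k0^+$. It has one letter per cell.
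- $\alpha$ is a sequence of transition names followed by blanks $\square$.
- $\beta\in1^*\square^*$.

Write $s\vdash s'$ if $s'$ is obtained by making one step of $T$ within the tape. The step also replaces the first blank of $\alpha$ by the name of the transition, and the first blank of $\beta$ by $1$. This relation is synchronous and acyclic, and preserves the input. Each snapshot has at most one predecessor, since $\alpha$ records the last transition.

A snapshot is *initial* if $c$ is a starting configuration and $\alpha,\beta$ are blank. The initial snapshots form a regular set and have no predecessors. Let $\mathrm{Reach}_k$ be the set of snapshots reachable from initial snapshots with input $k$.

**Lemma 5** *(a) If $T$ halts on $k$, then $\mathrm{Reach}_k$ is regular. (b) If $T$ runs for at least $t$ steps on $k$, then any DFA which agrees with $\mathrm{Reach}_k$ on all sufficiently long snapshots with input $k$ has more than $t$ states.*

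*Proof.* In case (a), $\mathrm{Reach}_k$ is obtained from finitely many snapshots by padding each of the three fields arbitrarily.

For (b), fix a large common length for the fields. For $0\le e\le t$, let $c_e;\alpha_e;\beta_e$ be the snapshot after $e$ steps. The snapshot $c_e;\alpha_e;\beta_{e'}$ is in $\mathrm{Reach}_k$ iff $e=e'$. So the $t+1$ prefixes $c_e;\alpha_e;$ lead to distinct states. ∎

Take two new letters $\mathsf{now}$ and $\mathsf{back}$. Let $E_1=E_2$ consist of the following moves, for snapshots $s,s'$:

- $s\,\mathsf{now}\to s\,\mathsf{back}$, unless $s$ is initial with input $0$;
- $s\,\mathsf{back}\to s'\,\mathsf{now}$, if $s'\vdash s$.

This game is acyclic and symmetric, so its unique kernel has the form $(W,W)$. By (K), $s\,\mathsf{now}\in W$ iff $s$ is initial with input $0$ or has a predecessor $s'$ with $s'\,\mathsf{now}\in W$. By induction, this holds iff $s\in\mathrm{Reach}_0$. Also, $s\,\mathsf{back}\in W$ iff $s$ has no predecessor in $\mathrm{Reach}_0$. All remaining words are in $W$.

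By Lemma 5, $W$ is regular iff $T$ halts on $0$. Theorem 1 now shows that Existence is $\Sigma^0_1$-hard.

Finally, suppose that $T$ halts on $0$ after $t$ steps. Take a maximal shield in which agent 1 has $r$ states. By the proof of Theorem 1, there is a $z$ such that a snapshot $s$ is in $\mathrm{Reach}_0$ iff agent 1 may vote yes for $\langle s\,\mathsf{now},z,z\rangle$. A DFA with $r+1$ states can test this. It runs the individual shield on $s$, with one extra sink for forbidden prefixes, and accepts if the fixed continuation is permitted. Lemma 5 gives $r\ge t$. Halting times have no computable bound, so neither does $r$. ∎

## D Proof of Theorem 3

It is decidable whether a tuple of DFAs is a shield, and whether one shield strictly improves another. So Verification is in $\Pi^0_1$ and Existence is in $\Sigma^0_2$. For the lower bounds it suffices to use three agents, since further agents can be given a single action.

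Let $T$ be a machine as in C.3, and let $H$ be the set of inputs on which it halts. Deciding whether $H$ is empty is $\Pi^0_1$-complete, and deciding whether $H$ is finite is $\Sigma^0_2$-complete [15]. We may assume that $T$ first scans its input, so that it runs for at least $k$ steps on input $k$.

### D.1 A Game Which Forces Freedom

Let $\Sigma_0$ contain the snapshot alphabet and the Nim alphabet. We add five new letters, called tags: $\mathsf{play}$, $\mathsf{gap}$, $\mathsf{full}$, $\mathsf{nim}_1$ and $\mathsf{nim}_2$. For $s,s'\in\Sigma_0^*$ of equal length, the game $G$ has these moves.

| Move | Condition | Belongs to |
|---|---|---|
| $s\,\mathsf{gap}\to s\,\mathsf{play}$ | none | $E_1$ and $E_2$ |
| $s\,\mathsf{full}\to s'\,\mathsf{gap}$ | none | $E_1$ and $E_2$ |
| $s\,\mathsf{nim}_i\to s'\,\mathsf{nim}_i$ | $s\to s'$ is a Nim move | $E_1$ and $E_2$ |
| $s\,\mathsf{nim}_i\to s\,\mathsf{full}$ | none | $E_i$ only |

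Nim moves leave letters other than $\mathtt a,\mathtt b$ unchanged. Checking (K) shows that $G$ has a regular kernel, whose $i$-th component omits exactly the words $s\,\mathsf{gap}$ and $s\,\mathsf{nim}_i$. Let $X^*$ be the saturated pair which (1) assigns to this kernel. Both components of $X^*$ contain every codeword $\langle s\,\mathsf{play},u,v\rangle$.

**Lemma 6** *Let $W_1,W_2$ be regular and satisfy (K), except possibly at the words $s\,\mathsf{play}$. Then $s\,\mathsf{play}\in W_1\cap W_2$ for all sufficiently long $s$.*

*Proof.* Suppose that $s\,\mathsf{play}\notin W_j$ and $|s|=m$. Then $s\,\mathsf{gap}\in W_i$. Hence $W_j$ contains no word $s'\,\mathsf{full}$ with $|s'|=m$.

At this length, the moves from $\mathsf{nim}_i$ to $\mathsf{full}$ therefore have no effect on (K). The conditions on words tagged $\mathsf{nim}_i$ are those of Nim. So, for $|s'|=m$, we have $s'\,\mathsf{nim}_i\in W_i$ iff $s'$ has equally many $\mathtt a$'s and $\mathtt b$'s.

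A DFA for $W_i$ must then distinguish all prefixes $\mathtt a^e\square^{\lfloor m/2\rfloor-e}$ with $0\le e\le\lfloor m/2\rfloor$. This bounds $m$. ∎

### B-Free Note on Notation

Throughout the rest of this appendix, $\mathcal M_G$, $\phi_G$, conflicts and saturation refer to the game $G$ of D.1.

### D.2 The Third Agent

We extend $\mathcal M_G$ by an agent with actions $\{0,1\}$. It *challenges $k$* if its actions in the writing phase begin with $0^k1$. A *$k$-word* is a codeword $\langle s\,\mathsf{play},u,v\rangle$ in which $s$ is a snapshot with input $k$.

Suppose that agent 3 challenges $k$, and that agents 1 and 2 vote yes for $k$-words with snapshots $s_1$ and $s_2$. The environment then has one more option after the vote: it may show `quiz` once, followed by `done`. At a quiz, the specification requires agents 1 and 2 to play bits $b_1,b_2$ such that:

- (Q1) If $s_1=s_2$ or $s_1\vdash s_2$, then $b_1=b_2$.
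- (Q2) If $s_1$ has no predecessor, then $b_1=1$ iff $s_1$ is initial.

All of these conditions are finite-state. In particular, the three values of $k$ agree iff the first $1$ of agent 3 coincides with the first $0$ on both read-only tracks.

The *truthful answer* for a $k$-word is $1$ if its snapshot is in $\mathrm{Reach}_k$, and $0$ otherwise. Truthful answers satisfy (Q1) and (Q2), because predecessors are unique and initial snapshots have none. The specification is therefore a centralized shield.

**Definition 6 (Profile)** *A* profile *$(X,C,B)$ consists of a pair $X$, a set $C\subseteq\mathbb N$, and a set $B_i(x)$ of quiz answers for each $i\in\{1,2\}$ and $x\in X_i$. We require the following.*

1. *The languages $X_i$, $\{0^k:k\in C\}$ and $\{xb:x\in X_i,\ b\in B_i(x)\}$ are regular.*
2. *$X$ is conflict-free.*
3. *If $k\in C$ and $x_1\in X_1$, $x_2\in X_2$ are $k$-words of equal length, then $B_1(x_1)\times B_2(x_2)$ is nonempty and contains only correct pairs of answers.*

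*A trace* respects *the profile if its yes votes, challenge and quiz answers belong to $X$, $C$ and $B$, respectively.*

Every shield has a profile, given by the yes votes, challenges and quiz answers which it permits, and all of its traces respect that profile. Condition 2 follows as in Lemma 1. For condition 3, let agents 1 and 2 write $x_1,x_2$ and vote yes, while agent 3 begins with $0^k1$. Deadlock-freedom supplies the remaining actions of agent 3. A quiz may follow, so deadlock-freedom and safety give the condition.

Conversely, each profile $\Pi=(X,C,B)$ defines a shield $D_\Pi$. Agents 1 and 2 follow $D_X$, with quiz answers restricted by $B$. Agent 3 may do anything except challenge a number outside $C$, so it may always play $0$. As in Lemma 1, the traces of $D_\Pi$ are exactly the safe traces of the environment which respect $\Pi$.

### D.3 Maximal Shields Determine the Halting Set

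**Lemma 7** *Let a shield have profile $(X,C,B)$, and let its first individual shield have $r$ states. Fix $k\in C$ and $u,v$, and write $x_s=\langle s\,\mathsf{play},u,v\rangle$. Call a length $m$* full *if $x_s\in X_1\cap X_2$ for all $s\in\Sigma_0^m$.*

*(a) If $s$ is a snapshot with input $k$ and of full length, then each $B_i(x_s)$ consists of the truthful answer alone.*

*(b) If all sufficiently large lengths are full, then $T$ halts on $k$ within $r$ steps.*

*Proof.* Applying (Q1) with $s_1=s_2=s$ shows that $B_1(x_s)=B_2(x_s)=\{b(s)\}$ for a single bit $b(s)$. By (Q1) again, $b$ is constant along $\vdash$. Follow predecessors from $s$ until there are none. By (Q2), $b(s)=1$ iff the snapshot reached is initial, which proves (a).

As in C.3, a DFA with $r+1$ states can test whether agent 1 may write $x_s$, vote yes, and answer $1$ at a quiz. By (a), this DFA agrees with $\mathrm{Reach}_k$ on all long snapshots with input $k$. Lemma 5(b) gives (b). ∎

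**Lemma 8** *If $D$ is a maximal shield with profile $(X,C,B)$, then $C=H$ and $H$ is finite.*

*Proof.* Take $z$, $W_1$ and $W_2$ from Lemma 3. Suppose that (K) fails for agent $i$ at a word $w$ which is not of the form $s\,\mathsf{play}$. By Lemma 3, $\langle w,z,z\rangle$ is missing from $X_i$ and can be added without conflict. It is not a $k$-word for any $k$, so adding it, with an empty set of quiz answers, gives another profile. The shield of that profile strictly improves $D$, which is impossible.

Lemma 6 therefore applies, and all large lengths are full for $u=v=z$. By Lemma 7, $T$ halts within $r$ steps on every $k\in C$. Thus $C\subseteq H\cap\{0,\dots,r\}$.

Now suppose that $k\in H\setminus C$. Add $k$ to $C$, and reset $B_1$ and $B_2$ to the truthful answers on all $k$-words. By Lemma 5(a), the result is a profile. No trace of $D$ contains a quiz on $k$-words, so every trace of $D$ respects the new profile. Its shield also permits the challenge $k$, which contradicts maximality. Hence $C=H$. ∎

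**Lemma 9** *Suppose that $H$ is finite. Let $\Pi^*=(X^*,H,B^*)$, where $B^*$ is truthful on $k$-words with $k\in H$ and empty elsewhere. Then $D_{\Pi^*}$ is maximal.*

*Proof.* By Lemma 5(a), $\Pi^*$ is a profile. Suppose that $\mathrm{Tr}(D_{\Pi^*})\subseteq\mathrm{Tr}(D')$, and let $D'$ have profile $(X',C',B')$. As in Lemma 2, $X'$ contains the saturated pair $X^*$, so $X'=X^*$.

Every length is then full, for all $u$ and $v$. Lemma 7 shows that $C'\subseteq H$, and that $B'$ is truthful on all $k$-words with $k\in C'$. So every trace of $D'$ respects $\Pi^*$, and the two shields have the same traces. ∎

These lemmas give the three lower bounds.

**Existence.** A maximal shield exists iff $H$ is finite. So Existence is $\Sigma^0_2$-hard.

**Verification.** Consider the shield for the profile with votes $X^*$, no challenges and no quiz answers. It is computable from $T$, and it is maximal iff $H=\emptyset$. So Verification is $\Pi^0_1$-hard.

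**Synthesis.** Given any machine, let $T$ simulate it on input $0$ and diverge on all other inputs. Then $H\subseteq\{0\}$, so a maximal shield exists. By Lemma 8, every maximal shield permits the challenge $0$ iff the given machine halts. An algorithm for Synthesis would therefore decide the halting problem. ∎
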